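# When Is Backstepping Complete for Temporal Difference Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal-difference (TD) algorithms stabilize off-policy learning by keeping auxiliary weight vectors. Lim and Lee (2023) derived several of them by backstepping, from a quadratic Lyapunov function that does not depend on the problem. We ask whether every convergent algorithm of this type arises in this way. We consider single time-scale algorithms that are linear in the TD matrix, its transpose and the feature covariance, and that do not split into a cascade. The answer depends on the number $m$ of weight vectors. If convergence is required on every problem, backstepping is complete exactly when $m\le5$. If it is required only under a bound on the importance ratio, large enough for TD-learning to diverge, backstepping is complete exactly when $m\le3$. For every $m$, we also classify the algorithms that are stable on all problems. Finally, we give explicit algorithms with six and four vectors that converge for every admissible pair of fixed policies, yet whose mean dynamics diverge when the policies are cycled.

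## 1 Introduction

Reinforcement learning agents often evaluate one policy from data generated by another. With linear function approximation, TD-learning can then diverge (Baird, 1995). GTD2 and TDC (Sutton et al., 2009) repair this with a second weight vector, and many variants have followed (Ghiassian et al., 2020; Na and Lee, 2026; Chen et al., 2026).

Backstepping (Khalil, 2015) offers a common source for such algorithms. Lim and Lee (2023) treat the value parameter as a virtual input to the auxiliary dynamics, choose a quadratic control Lyapunov function, and cancel the cross term. This yields GTD2, single time-scale TDC and their backstepping TD (BTD). One Lyapunov function serves all problems, so the derivation needs no model.

The goal of this paper is to find out what this procedure misses. An algorithm could converge on each problem for a different reason, with no Lyapunov function in common. Our contributions are as follows.

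- We prove that this cannot happen with at most five weight vectors, or with at most three when the importance ratio is bounded (Theorem 3.1).
- We classify the algorithms that are stable on all problems, for any number of weight vectors (Theorem 3.2).
- We construct convergent algorithms showing that both thresholds are sharp (Section 4).

The main idea is to attach a complex multiplier to each ray of the right half-plane and to follow the phase of its determinant as the ray turns. This forces part of the multiplier to be positive definite. In low dimension, that part is enough to produce a Lyapunov function.

Finally, we discuss the closest work. The TD papers above give sufficient conditions for particular algorithms, and we know of no converse. Volčič (2019) and Helton et al. (2021) certify that a linear pencil is invertible for matrix arguments of all sizes. The separation step in Lemma 3.2 is their idea, applied to one ray at a time. Their multipliers need not be Hermitian, so they do not give Lyapunov functions. Testing stability against all positive definite scalings goes back to Ostrowski and Schneider (1962), and the Puiseux argument in Appendix A.3 is borrowed from hyperbolic polynomials (Gårding, 1951). Lessard et al. (2016) and Shima and Bullo (2026) compute common quadratic certificates for optimization dynamics. Our question is when convergence alone forces such a certificate to exist.

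## 2 Preliminaries

We write $\operatorname{He}M=(M+M^*)/2$, and $\operatorname{Re}M$ for the entrywise real part.

### 2.1 Off-policy evaluation problems

Fix $\gamma\in(0,1)$. A *problem* consists of a finite Markov decision process (MDP), features $\phi(s)\in\mathbb R^n$, a behavior policy $\mu$ and a target policy $\pi$. The dimension $n$ is arbitrary. Transitions are sampled independently from the stationary distribution of $\mu$, with finite importance ratio $\rho_k=\pi(a_k|s_k)/\mu(a_k|s_k)$. Let $A,C,b$ be the means of
$$A_k=\phi_k(\phi_k-\gamma\rho_k\phi_k')^\top,\qquad C_k=\phi_k\phi_k^\top,\qquad b_k=\rho_kr_k\phi_k .$$
We assume $C\succ0$. If $A$ is invertible, the TD fixed point is $\xi^*=A^{-1}b$.

Throughout, we fix $\bar\rho\in(\gamma^{-2},\infty]$ and consider the problems with $\rho_k\le\bar\rho$. Put $\kappa=\gamma\sqrt{\bar\rho}>1$ and
$$\mathcal P=\{(A,C):\ C\succ0,\ \|I-C^{-1/2}AC^{-1/2}\|<\kappa\}.$$
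For finite $\kappa$, membership means $\begin{bmatrix}\kappa C&C-A\\C-A^\top&\kappa C\end{bmatrix}\succ0$. So in each size, $\mathcal P$ is a convex cone that is invariant under transposition and congruence. It contains every pair $(0,C)$.

**Lemma 2.1.** *The pair $(A,C)$ of every problem lies in the closure of $\mathcal P$. Conversely, any pairs $(A^{(1)},C),\dots,(A^{(p)},C)\in\mathcal P$ come from problems sharing one MDP and one feature map. If $\bar\rho=\infty$, they can also share the behavior policy.*

The proof is in Appendix A.1. Its first estimate also shows that plain TD-learning converges when $\bar\rho<\gamma^{-2}$.

### 2.2 Linear TD designs and the O.D.E. approach

Let $w=(\lambda,\xi)$ consist of $m-1$ auxiliary vectors and the value parameter, all in $\mathbb R^n$. Let $\mathbf e\in\mathbb R^m$ be the coordinate vector of $\xi$.

**Definition 2.1.** A *design* is a triple of real $m\times m$ matrices $(F,G,H)$ with $G\mathbf e=H\mathbf e=0$. With $\mathbf f=F\mathbf e$, its algorithm is
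$$w_{k+1}=w_k+\alpha_k\big(L(A_k,C_k)w_k-\mathbf f\otimes b_k\big),\qquad L(A,C)=F\otimes A+G\otimes A^\top+H\otimes C. \tag{1}$$
The design is *convergent* if $L(A,C)$ is Hurwitz for every problem with $A$ invertible. It is *irreducible* if $F,G,H$ have no common invariant subspace other than $0$ and $\mathbb R^m$.

The condition on $\mathbf e$ makes $(0,\xi^*)$ an equilibrium. With $x=\xi-\xi^*$ in place of $\xi$, the O.D.E. of (1) is $\dot w=L(A,C)w$. If $L(A,C)$ is Hurwitz and the positive step-sizes satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then $\xi_k\to\xi^*$ almost surely (Borkar and Meyn, 2000).

A reducible design is a cascade. It is block triangular in a suitable basis, and its off-diagonal blocks do not affect convergence. We therefore pose the converse question for irreducible designs.

### 2.3 Backstepping control

The O.D.E. of a design has the form
$$\dot\lambda=\Lambda(A,C)\lambda+(f_0\otimes A)x,\qquad \dot x=u,$$
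where $f_0\in\mathbb R^{m-1}$. The construction of Lim and Lee (2023) extends to any $m$ as follows.

**Definition 2.2.** A design is a *backstepping design* if there are $\eta\in\mathbb R^{m-1}$ and $P_0\succ0$ such that, on every problem:

1. $V=\frac12\lambda^\top(P_0\otimes I)\lambda$ is nonincreasing when $x$ is replaced by the virtual controller $\tilde x=(\eta^\top\otimes I)\lambda$;
2. the control input is $u=\dot{\tilde x}-(f_0^\top P_0\otimes A^\top)\lambda$.

BTD is the case $\Lambda=-C+\eta A$, $f_0=-1$, $P_0=1$. Setting $\eta=0$ gives GTD2.

**Lemma 2.2.** *A design is a backstepping design if and only if there is a real $P\succ0$ such that $w^\top(P\otimes I)w$ is nonincreasing on every problem.*

*Proof.* Put $z=x-\tilde x$. For a backstepping design, $V+\frac12\|z\|^2$ is nonincreasing.

Conversely, after scaling $P$ and completing the square, we may write $\frac12w^\top(P\otimes I)w=V+\frac12\|z\|^2$ for some $\eta$ and $P_0$. The part of its derivative that is quadratic in $z$ is $c\,z^\top Az$ for a constant $c$. Since $(\pm\varepsilon I,I)\in\mathcal P$ for small $\varepsilon$, we get $c=0$. The derivative is then affine in $z$ and nonpositive, so its linear term vanishes. This is condition 2. Setting $z=0$ gives condition 1. ∎

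## 3 Characterizing TD-learning through backstepping

We now start from convergence and try to recover the Lyapunov function.

**Theorem 3.1.** *Let $m\ge2$. The statement "every irreducible convergent design with $m$ weight vectors is a backstepping design" holds*

- *for $\bar\rho=\infty$, if and only if $m\le5$;*
- *for $\gamma^{-2}<\bar\rho<\infty$, if and only if $m\le3$.*

The two positive statements are proved in Sections 3.2 and 3.3. The counterexamples are in Section 4.

### 3.1 Constructing multipliers

We allow complex pairs in $\mathcal P$, with $A^*$ in place of $A^\top$. A triple $(F,G,H)$, possibly complex, is *stable* if no pair in $\mathcal P$ gives $L(A,C)$ an eigenvalue with positive real part.

The realification of a complex pair is unitarily similar to $(A\oplus\bar A,C\oplus\bar C)$, so it suffices to check real pairs. By Lemma 2.1 and continuity, convergent designs are stable. Define the closed convex cones
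$$\mathcal C=\{D\in\mathbb C^{m\times m}:\operatorname{He}((D\otimes I)L(A,C))\preceq0\text{ on }\mathcal P\},\qquad \mathcal M_\theta=\{D\in\mathcal C:\operatorname{He}(e^{i\theta}D)\succeq0\}.$$
For a real triple, $\mathcal C$ is closed under conjugation, so $D\in\mathcal C$ implies $\operatorname{Re}D\in\mathcal C$.

**Lemma 3.1.** *(a) If $D\in\mathcal C$ and $\operatorname{Re}v^*DHv=0$, then*
$$(DH+H^*D^*)v=(DF+G^*D^*)v=(DG+F^*D^*)v=0. \tag{2}$$
*In particular, $\ker D\cap\ker D^*$ is mapped into $\ker D$ by $F,G,H$.*

*(b) An irreducible convergent design with a nonzero real symmetric $P\in\mathcal C$ is a backstepping design.*

*Proof.* (a) The scalar pair $(a,1)$ is in $\mathcal P$ for small complex $a$. The function $\operatorname{Re}v^*DL(a,1)v$ is real-linear in $a$ and nonpositive, hence zero. So $v$ lies in the kernel of the semidefinite matrix $\operatorname{He}(DL(a,1))$. Compare the coefficients of $1$, $a$ and $\bar a$.

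(b) When $L$ is Hurwitz, $w^\top(P\otimes I)w$ is nonincreasing and tends to zero. Hence $P\succeq0$. By (a), $\ker P$ is invariant, so it is zero. Apply Lemma 2.2. ∎

**Lemma 3.2.** *Let $(F,G,H)$ be stable and irreducible over $\mathbb C$. For $|\theta|\le\pi/2$, every nonzero $D\in\mathcal M_\theta$ is invertible. The set*
$$\mathcal M=\{(\theta,D):|\theta|<\pi/2,\ D\in\mathcal M_\theta,\ \|D\|=1\}$$
*is connected, and every $\theta\in(-\pi/2,\pi/2)$ occurs in it.*

The proof is in Appendix A.2. The next lemma is the source of positivity. For a subspace $R\subseteq\mathbb C^m\otimes\mathbb C^n$, let $D_R$ be the compression of $D\otimes I$ to $R$.

**Lemma 3.3.** *In the setting of Lemma 3.2, suppose that $\det D_R$ is real and nonzero for all nonzero $D\in\mathcal M_\theta$ with $|\theta|\le\pi/2$. Then $D_R$ is Hermitian positive definite for some nonzero $D\in\mathcal M_{\pi/2}$.*

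*Proof.* Let $\nu=\dim R$. The eigenvalues of $e^{i\theta}D_R$ are nonzero and have arguments in $[-\pi/2,\pi/2]$. The sum $\Theta$ of these arguments is continuous in $(\theta,D)$, and $\Theta-\nu\theta\in\pi\mathbb Z$.

By connectedness, $\Theta-\nu\theta$ equals a constant $c$ on $\mathcal M$. Since $|c+\nu\theta|\le\nu\pi/2$ for all $|\theta|<\pi/2$, we have $c=0$.

Let $\theta\to\pi/2$ and take a limit point $D$. Then $\Theta=\nu\pi/2$, so all eigenvalues of $D_R$ are positive. The matrix $\operatorname{He}(iD_R)\succeq0$ has trace zero, hence vanishes. Thus $D_R$ is Hermitian. ∎

### 3.2 Classifying designs for arbitrary importance ratios

Let $\bar\rho=\infty$. Then $A$ is unrestricted, and $D\in\mathcal C$ is equivalent to
$$DF+G^*D^*=0,\qquad \operatorname{He}(DH)\preceq0. \tag{3}$$

**Theorem 3.2.** *Let $\bar\rho=\infty$, and consider an irreducible design that is Hurwitz on at least one problem. It is stable if and only if, in some real basis,*
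$$F=-G^\top=\begin{bmatrix}F_0&0\\0&0\end{bmatrix},\qquad \operatorname{He}(DH)\preceq0\quad\text{for some}\quad D=\begin{bmatrix}I+iJ&0\\0&D_1\end{bmatrix}. \tag{4}$$
*Here $J$ is real and skew-symmetric, $\|J\|<1$, $JF_0=F_0J$, and $D_1$ is complex with $\operatorname{He}(iD_1)\succeq0$. The second block may be empty.*

*Proof sketch.* For necessity, we show that zero is a semisimple eigenvalue of $F\otimes A+G\otimes A^*$, and apply Lemma 3.3 to the range of this matrix. Sufficiency follows from a homotopy. The full proof is in Appendix A.3. ∎

Thus stability forces the $A$-dependent part of the dynamics to conserve energy, as in GTD2. We next show that a stable design can escape backstepping only if $J\neq0$ and the second block has size at least two.

We use the Kalman–Yakubovich–Popov lemma (Rantzer, 1996, Theorem 1) in the following form. *Let $(M,B)$ be real and controllable, and let $\Psi(v,u)$ be a Hermitian form with real coefficients. Suppose $\Psi(v,u)\le0$ whenever $i\omega v=Mv+Bu$ with $\omega\in\mathbb R$. Then some real symmetric $P_1$ satisfies $\Psi(v,u)+v^\top P_1(Mv+Bu)\le0$ for all real $v,u$.* The usual assumption that $M$ has no imaginary eigenvalues is removed by a feedback substitution $u\mapsto u+Kv$.

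*Proof of Theorem 3.1 for $\bar\rho=\infty$ and $m\le5$.* Work in the basis of (4). If the second block has size at most one, then $\operatorname{Re}D$ is symmetric and nonzero, so Lemma 3.1(b) applies.

Otherwise $F_0$ has size at most three. We have $F^\top\mathbf e=-G\mathbf e=0$, while $F\mathbf e\ne0$ because $L$ is invertible on some problem. Hence $F_0$ is not normal. A nonzero real skew-symmetric matrix of size at most three has distinct eigenvalues, so every matrix commuting with it is normal. Therefore $J=0$.

Write $H=(H_{jl})_{j,l\in\{0,1\}}$ in blocks, and set $\Psi(v,u)=\operatorname{Re}u^*(H_{00}u+H_{01}v)$. If $i\omega v=H_{11}v+H_{10}u$ with $\omega\ge0$, then (4) gives
$$\Psi(v,u)\le-\omega\,v^*\operatorname{He}(iD_1)v\le0.$$
Conjugation gives $\Psi\le0$ for $\omega\le0$ too.

The pair $(H_{11},H_{10})$ is controllable, because the first block together with the controllable subspace is invariant under $F,G,H$. The lemma above yields $P_1$ such that $P=I\oplus P_1$ satisfies (3). Apply Lemma 3.1(b). ∎

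### 3.3 Bounding the importance ratio

When $\bar\rho$ is finite, (3) is no longer necessary. We apply Lemma 3.3 to the span of $\mathbf e$ and $\mathbf f$ instead.

**Lemma 3.4.** *An irreducible convergent design with $m\le3$ is irreducible over $\mathbb C$. The space $R=\operatorname{span}(\mathbf e,\mathbf f)$ has dimension two and satisfies the hypothesis of Lemma 3.3.*

The proof is in Appendix A.4.

*Proof of Theorem 3.1 for $m\le3$.* Take $D\in\mathcal M_{\pi/2}$ with $D_R\succ0$. The matrix $Q=\operatorname{He}(iD)\succeq0$ vanishes on $\mathbf e$ and $\mathbf f$. So it is zero or a nonnegative multiple of $vv^\top$, where $v$ is a real vector orthogonal to both. In particular, $Q$ is real.

Since $D-D^*=-2iQ$, the matrix $\operatorname{Re}D$ is symmetric. It is nonzero because $\mathbf e^\top D\mathbf e>0$. Apply Lemma 3.1(b). ∎

## 4 Designing TD-learning beyond backstepping

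Both counterexamples attach an oscillator to GTD2. A vector in $\mathbb C^n$ counts as two real weight vectors. The common part is
$$\dot\lambda=-C\lambda-Ax-\tfrac1{10}C(y+\bar y),\qquad \dot x=A^\top\lambda,\qquad \lambda,x\in\mathbb R^n. \tag{5}$$
For $\bar\rho=\infty$, the *six-vector design* adds $y,q\in\mathbb C^n$ with
$$\dot y=i(A+A^\top)y-Cy-Cq+\tfrac1{10}C\lambda,\qquad \dot q=(-1+20i)Cq+3C\bar y. \tag{6}$$
For finite $\bar\rho$, the *four-vector design* adds $y\in\mathbb C^n$ with
$$\dot y=(-1+20i)Cy+\tfrac3\kappa(C-A)\bar y+\tfrac1{10}C\lambda. \tag{7}$$
Intuitively, the oscillator resonates at frequency $20$, but conjugation feeds its output back at frequency $-20$, where its gain is small. A changing $A$ can mix the two frequencies, while a constant $A$ cannot.

**Lemma 4.1.** *Both designs are convergent.*

*Proof.* Complexify the system, replacing $\bar y,\bar q$ by independent variables $\tilde y,\tilde q$ that obey the conjugate equations. Write $|v|^2=v^*Cv$ and $\mathcal E=-\operatorname{Re}w^*(D\otimes I)Lw$.

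For (6), take $D=\operatorname{diag}(1,1,1,20,1,-i)$ on $(\lambda,x,y,\tilde y,q,\tilde q)$. All terms containing $A$ drop out, and
$$\mathcal E\ge|\lambda|^2+|y|^2+20|\tilde y|^2+|q|^2+20|\tilde q|^2-|y||q|-3|q||\tilde y|-20|\tilde y||\tilde q|-3|\tilde q||y|-1.9|\lambda||\tilde y| .$$
The five products are at most, respectively,
$$\tfrac12|y|^2+\tfrac12|q|^2,\quad \tfrac14|q|^2+9|\tilde y|^2,\quad 10|\tilde y|^2+10|\tilde q|^2,\quad 9|\tilde q|^2+\tfrac14|y|^2,\quad 0.95\,(|\lambda|^2+|\tilde y|^2).$$

For (7), take $D=\operatorname{diag}(1,1,1,-i)$ on $(\lambda,x,y,\tilde y)$. Lemma 2.1 gives $\big|u^*(C-A)v\big|\le\kappa|u||v|$, so
$$\mathcal E\ge|\lambda|^2+|y|^2+20|\tilde y|^2-6|y||\tilde y|-\tfrac15|\lambda||\tilde y| .$$

In both cases $\operatorname{He}(iD)\succeq0$, and $\mathcal E>0$ unless every component other than $x$ vanishes. If $Lw=i\omega w$ with $\omega\ge0$, then $\mathcal E\le0$. So only $x$ can be nonzero, and (5) gives $Ax=0$. For invertible $A$ there is thus no such eigenvalue. Since the original system is real, there is no imaginary eigenvalue at all.

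The same estimates hold when the gain $3$ is replaced by any $h\in[0,3]$. At $h=0$, the variable $q$, if present, is autonomous and decays. With $q=0$, the function $\|\lambda\|^2+\|x\|^2+2\|y\|^2$ is nonincreasing. So $L$ is Hurwitz at $h=0$, and by continuity of eigenvalues it is Hurwitz at $h=3$. ∎

**Theorem 4.1.** *For both designs, under the step-size conditions of Section 2.2, $\xi_k\to\xi^*$ almost surely on every problem with $A$ invertible. Both are irreducible, and neither is a backstepping design. Such designs also exist for every larger $m$.*

Convergence follows from Lemma 4.1 and Borkar and Meyn (2000). The rest is proved in Appendix A.5, which completes the proof of Theorem 3.1.

The failure is not an artifact of asking for a quadratic Lyapunov function. The following lemma is a version of the known principle that quadratic certificates are exact for time-varying uncertainty (Megretski and Treil, 1993; Shamma, 1994). We prove it in Appendix A.6.

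**Lemma 4.2.** *Suppose an irreducible convergent design is not a backstepping design. Then its O.D.E. diverges exponentially when cycled through some finite list of problems. These problems share one MDP, zero rewards, $m$ features and $C=I$. If $\bar\rho=\infty$, only the target policy needs to change.*

## 5 Conclusion

Backstepping produces every irreducible convergent design with at most five weight vectors, or at most three under a bounded importance ratio. Both bounds are sharp. Beyond them, convergence for each pair of fixed policies no longer implies stability when the policies change. We make no claim that the new algorithms learn faster. The class (1) excludes eligibility traces and ridge terms such as those in TDC++, and the thresholds for those larger classes remain open.

## Appendix A: Omitted proofs

Standard basis vectors of the feature space are denoted by $\epsilon_j$.

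### A.1 Proof of Lemma 2.1

By Cauchy–Schwarz and stationarity,
$$\big(\mathbb E[\rho\,(u^\top\phi)(v^\top\phi')]\big)^2\le\mathbb E[\rho(u^\top\phi)^2]\;\mathbb E[\rho(v^\top\phi')^2]\le(u^\top Cu)\,\bar\rho\,(v^\top Cv).$$
This proves the first claim.

For the converse, first let $\bar\rho$ be finite. For a large integer $K$, the matrices
$$M_j=\tfrac{K+1}{K\kappa}\big(I-C^{-1/2}A^{(j)}C^{-1/2}\big)$$
are contractions. Replacing singular values by random signs writes $M_j=\mathbb E\,O_j$, where $O_j$ is a random orthogonal matrix with finitely many values.

The states are pairs $(l,v)$, with $0\le l\le K$ and $v$ a unit vector. For $l<K$, action $j\ge1$ moves to $(l+1,O_j^\top v)$. Action $0$, and every action at level $K$, restarts at $(0,v)$ with $v$ uniform on $\{\pm\epsilon_1,\dots,\pm\epsilon_n\}$. Only finitely many states are reachable.

Take any state-independent behavior policy that chooses action $0$ with probability $1-1/\bar\rho$. Level $l$ then has stationary probability proportional to $\bar\rho^{-l}$, and $\mathbb E[vv^\top|\,l]=I/n$. Set $\phi(l,v)=c\,\bar\rho^{\,l/2}C^{1/2}v$, with $c$ chosen so that $\mathbb E[\phi\phi^\top]=C$. All $K+1$ levels contribute equally to this covariance.

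Under the target policy that always takes action $j$,
$$\mathbb E[\phi\phi'^\top]=\tfrac K{K+1}\sqrt{\bar\rho}\;C^{1/2}M_jC^{1/2},$$
so the TD matrix is $A^{(j)}$. Giving action $j$ behavior probability $1/\bar\rho$ keeps the ratio at most $\bar\rho$.

If the bound is infinite, use the construction with a sufficiently large finite value, and give actions $1,\dots,p$ equal behavior probabilities. ∎

### A.2 Proof of Lemma 3.2

View $w$ as an $m\times n$ matrix, so that $Lw=FwA^\top+Gw\bar A+HwC^\top$. Put $Z(Y,W)=FY+GY^*+HW$. Then
$$\operatorname{tr}(w^*D\,Lw)=\operatorname{tr}\big(D\,Z(wA^\top w^*,wC^\top w^*)\big).$$
The pair on the right lies in the closure of $\mathcal P$, and $w=I$ gives every pair in $\mathcal P$ of size $m$. Hence
$$D\in\mathcal C\iff\operatorname{Re}\operatorname{tr}(DZ(Y,W))\le0\ \text{ for all }(Y,W)\in\mathcal P\text{ of size }m. \tag{8}$$
Moreover, for $S\succ0$, the choice $A^\top=S^{-1/2}YS^{-1/2}$ and $C^\top=S^{-1/2}WS^{-1/2}$ gives a pair in $\mathcal P$ for which
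$$w=S^{1/2}\quad\text{satisfies}\quad Lw=Z(Y,W)\,S^{-1/2}. \tag{9}$$

Let $|\theta|<\pi/2$. By (9) and stability, the convex set
$$\mathcal K=\{e^{i\theta}S-Z(Y,W):S\succ0,\ (Y,W)\in\mathcal P\}$$
does not contain zero. Proper separation gives a matrix $D$ such that $\operatorname{Re}\operatorname{tr}(D\,\cdot)$ is nonnegative on $\mathcal K$ and positive somewhere on it. By (8), $D\in\mathcal M_\theta$ and $-D\notin\mathcal M_\theta$.

Therefore $\mathcal M_\theta\setminus\{0\}$ is star-shaped about $D$. Each fiber of the projection $\mathcal M\to(-\pi/2,\pi/2)$ is thus nonempty and connected. The projection is a closed map, by compactness of the unit sphere. A partition of $\mathcal M$ into two nonempty relatively closed sets would give such a partition of the interval. So $\mathcal M$ is connected.

Finally, for any $\theta$, the inequality $\operatorname{He}(e^{i\theta}D)\succeq0$ implies
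$$v^*Dv=0\ \Longrightarrow\ D^*v=-e^{2i\theta}Dv. \tag{10}$$
Hence $\ker D=\ker D^*$. This space is invariant by Lemma 3.1(a), so it is zero when $D\ne0$. ∎

### A.3 Proof of Theorem 3.2

Since the design is Hurwitz on some problem, $F\neq0$. Steps 1 to 3 treat a stable complex triple that is irreducible over $\mathbb C$ and has $F\ne0$.

Let $U=\operatorname{ran}F+\operatorname{ran}G$ and $N=\ker F\cap\ker G$. Take $n=3$ and
$$A=\epsilon_2\epsilon_1^\top+\epsilon_3\epsilon_2^\top,\qquad X=-i(F\otimes A+G\otimes A^*),\qquad R=\operatorname{ran}X .$$
Applying $X$ to $v\otimes\epsilon_1$ and $v\otimes\epsilon_3$ shows that $R\supseteq U\otimes\epsilon_2$. The matrices $\pm iX$ are limits of $L(\pm A,\varepsilon I)$, so $X$ has real spectrum. Let $\nu$ be the number of its nonzero eigenvalues, counted with multiplicity.

**Step 1: a degree bound.** For any pair $(A',C')$ of the same size, the polynomial
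$$p(s,t)=\det(sI-L(A',C')-itX)$$
has no zero with $\operatorname{Re}s>0$ and $t$ real. Near $t=\infty$, its roots $s(t)$ are convergent Puiseux series. Exactly $\nu$ of them grow linearly, and the others are $o(t)$.

Suppose a root satisfies $s(t)\sim ct^\zeta$ with $c\ne0$ and $0<\zeta<1$. Continue it to the real points $t=\tau e^{i\pi l}$, where $l\in\mathbb Z$ and $\tau>0$ is large. This gives roots asymptotic to $c\tau^\zeta e^{i\pi\zeta l}$. Their arguments advance in steps smaller than $\pi$, so one has positive real part, a contradiction.

The other roots are therefore bounded, and $\deg_tp(1,t)\le\nu$. The triples $(A',A'^*,C')$ form an open subset of a real subspace whose complex span consists of all matrix triples. Polynomial identities extend from such a set, so
$$\deg_t\det(I-F\otimes Z_1-G\otimes Z_2-H\otimes Z_3-itX)\le\nu \tag{11}$$
for all complex $Z_1,Z_2,Z_3$. The same proof gives (11), with the same $\nu$, when $A$ is padded with zeros to any larger size.

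**Step 2: $\operatorname{rank}X=\nu$.** By Burnside's theorem, the nonempty words in $F,G,H$ span $\mathbb C^{m\times m}$. So any $3m\times3m$ matrix $\Xi$ is a sum of terms $M_1\cdots M_l\otimes T$ with $M_j\in\{F,G,H\}$.

Label the original copy of $\mathbb C^3$ by $0$. For each term, add new copies $1,\dots,l-1$. Place
$$M_1\otimes T,\ M_2\otimes I,\ \dots,\ M_l\otimes I\quad\text{in the blocks}\quad(0,1),\ (1,2),\ \dots,\ (l-1,0)$$
of $F\otimes Z_1+G\otimes Z_2+H\otimes Z_3$. Terms with $l=1$ go into block $(0,0)$.

The part indexed by the new copies is strictly triangular. Taking a Schur complement turns (11) into $\deg_t\det(I-\Xi-itX)\le\nu$. For a suitable $\Xi$, this degree equals $\operatorname{rank}X$. Hence $\operatorname{rank}X=\nu$, and $R$ is complementary to $\ker X$.

**Step 3: positivity on $U$.** Let $D\in\mathcal M_\theta$ be nonzero, with $|\theta|\le\pi/2$. By (3), $(D\otimes I)X$ is Hermitian. Its kernel is $\ker X$, so its compression to $R$ is invertible.

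This compression equals $D_R\cdot X|_R$, and $X|_R$ has real nonzero eigenvalues. Thus $\det D_R$ is real and nonzero. Lemma 3.3 gives an invertible $D\in\mathcal M_{\pi/2}$ with $u^*Du>0$ for all nonzero $u\in U$.

**Step 4: the real normal form.** Return to the real design. If it is reducible over $\mathbb C$, let $V$ be a minimal nonzero invariant subspace. Both $V\cap\bar V$ and $V+\bar V$ are complexifications of real invariant subspaces, so $\mathbb C^m=V\oplus\bar V$. Apply Step 3 to each summand and take the direct sum of the two sesquilinear forms. In either case we obtain $D$ as in Step 3.

Since $\operatorname{He}(iD)\succeq0$ and $u^*Du$ is real on $U$, we have $Du=D^*u$ there. Equation (3) gives $v^*DF=-(DGv)^*$ and $v^*DG=-(DFv)^*$. Therefore
$$N=\{v:\ v^*Du=0\text{ for all }u\in U\}.$$
It follows that $\mathbb C^m=U\oplus N$ and $D=D_0\oplus D_1$ with $D_0\succ0$. Also $F=F_0\oplus0$ and $G=G_0\oplus0$.

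Both subspaces have real bases. Choose the basis of $U$ so that $\operatorname{Re}D_0=I$, and write $D_0=I+iJ$. Then $J$ is skew-symmetric and $\|J\|<1$. The real and imaginary parts of $D_0F_0+G_0^\top D_0=0$ give $G_0=-F_0^\top$ and $JF_0=F_0J$. This is (4).

**Step 5: sufficiency.** Assume (4), which implies (3). Let $\Pi=I\oplus0$ and $L_\tau=L-\tau\Pi\otimes I$ for $\tau>0$. For $\omega\ge0$,
$$\operatorname{He}\big((D\otimes I)(i\omega I-L_\tau)\big)\succeq\tau\big((I+iJ)\oplus0\big)\otimes I.$$
So an eigenvector of $L_\tau$ for $i\omega$ lies in the second block, and is an eigenvector of $H\otimes C$. Diagonalizing $C$ gives an eigenvector of $H$ in the second block. Its real and imaginary parts span a proper nonzero invariant subspace, contradicting irreducibility.

Thus the real matrix $L_\tau$ has no imaginary eigenvalues. In each size $n$, its number of unstable eigenvalues is then constant over $(A,C,\tau)$. Evaluating at $(0,I,1)$ shows that this number is $n$ times that of $H-\Pi$. Taking a Hurwitz problem and small $\tau$ shows that it is zero. Letting $\tau\to0$ proves stability. ∎

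### A.4 Proof of Lemma 3.4

If the design is reducible over $\mathbb C$, then $\mathbb C^m=V\oplus\bar V$ as above. So $m=2$, and the singular matrices $G,H$ vanish. They also vanish if $m=1$. But $L(a,1)=aF$ cannot be Hurwitz for both signs of a small $a$. Hence $m\ge2$ and the design is irreducible over $\mathbb C$. The vectors $\mathbf e,\mathbf f$ are independent, since otherwise $\mathbf e$ would span an invariant line.

Let $E=\ker F^\top\cap\ker H^\top$, and let $D\in\mathcal M_\theta$ be nonzero. Applying (2) to $\mathbf e$ gives
$$D^*\mathbf e\in E,\qquad D\mathbf f=-G^\top D^*\mathbf e. \tag{12}$$
Conversely, if $D^*v\in E$, then (2) gives $Gv=Hv=0$. The matrix $F$ is injective on such vectors because $L(a,1)$ is invertible for small $a\neq0$. So $\dim E\le\operatorname{rank}F\le m-\dim E$, and $\dim E=1$.

Let the real vector $\ell$ span $E$, and put $g=-G^\top\ell$. Then $\ell^\top\mathbf f=g^\top\mathbf e=0$. By (12), $D^*\mathbf e=\bar d\ell$ and $D\mathbf f=\bar dg$, where $d\ne0$ depends continuously on $D$. In particular, $g\ne0$. With $\beta_1=\ell^\top\mathbf e$ and $\beta_2=g^\top\mathbf f$,
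$$\mathbf e^*D\mathbf e=d\beta_1,\qquad \mathbf e^*D\mathbf f=0,\qquad \mathbf f^*D\mathbf f=\bar d\beta_2 .$$
So $\det D_R$ is a positive multiple of $\beta_1\beta_2$. It remains to show that $\beta_1\beta_2\ne0$.

If both vanish, then $\ell$ and $g$ are orthogonal to $R$, hence parallel. By (10), $D\mathbf e$ and $D\mathbf f$ are then parallel, which is impossible.

If exactly one vanishes, then $\ell$ and $g$ are independent, so $\{\ell,g\}^\perp$ has dimension at most one. We construct two nonzero numbers $z_1,z_2$ in the closed right half-plane.

- *Case $\beta_2=0$.* Here $\{\ell,g\}^\perp$ is spanned by $\mathbf f$, and $\ell$ annihilates $F\mathbf f$, $G\mathbf f$ and $H\mathbf f$. Since the line of $\mathbf f$ is not invariant, $c=g^\top L(a,1)\mathbf f\ne0$ for some small complex $a$. By (10), $\mathbf f^*DL(a,1)\mathbf f=-e^{-2i\theta}dc$. Put $z_1=e^{i\theta}d\beta_1$ and $z_2=e^{-2i\theta}dc$.
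- *Case $\beta_1=0$.* Here $\{\ell,g\}^\perp$ is spanned by $\mathbf e$. Fix a small real $a\neq0$ and let $v=L(a,1)^{-1}\mathbf e$. Then $0=\ell^\top\mathbf e=-a\,g^\top v$. The vector $v$ is not parallel to $\mathbf e$, because $L(a,1)\mathbf e=a\mathbf f$. So $c=\ell^\top v\ne0$. By (10), $v^*DL(a,1)v=-e^{-2i\theta}\bar dc$. Put $z_1=e^{i\theta}\bar d\beta_2$ and $z_2=e^{-2i\theta}\bar dc$.

In both cases $z_1/z_2$ is a fixed multiple of $e^{3i\theta}$. By connectedness, $\arg z_1-\arg z_2-3\theta$ is constant on $\mathcal M$. But $|\arg z_1-\arg z_2|\le\pi$, while $3\theta$ ranges over an interval of length $3\pi$. This is a contradiction. ∎

### A.5 Proof of Theorem 4.1

**Irreducibility.** Use the complex coordinates of Lemma 4.1. We show that the unital algebra generated by $F,G,H$ contains all coordinate projections.

For (6), the spectral projections of $F$ at $\pm i$ are the projections onto $y$ and $\tilde y$. After these coordinates are removed, $-FG$ and $-GF$ are the projections onto $\lambda$ and $x$. For (7), this last statement holds directly. In both designs, the compression of $H+F$ to the remaining coordinates is diagonal with distinct entries, which gives the remaining projections.

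Every invariant subspace is therefore spanned by coordinate vectors. The graph of couplings between coordinates is strongly connected, so both designs are irreducible.

**No common Lyapunov function.** Suppose $P$ is as in Lemma 2.2. In real coordinates, $\operatorname{ran}F+\operatorname{ran}H$ is the hyperplane $x=0$. So (2), applied to $\mathbf e$, gives $P\mathbf e=p_0\mathbf e$ and $P\mathbf f=p_0\mathbf f$ for some $p_0>0$.

For $n=1$ and $C=1$, the Lyapunov function is thus $p_0(\lambda^2+x^2)+V_1$, where $V_1$ depends only on the other variables. Evaluating at $\lambda=x=0$ shows that $\dot V_1\le0$ for the vector field (6) or (7) with $\lambda=0$.

For (7), this field is $\dot y=(-1+20i)y+3\delta\bar y$, where by continuity we may take any $\delta\in[-1,1]$. After scaling, $V_1=|y|^2+\operatorname{Re}(cy^2)$ for some $c\in\mathbb C$. Then
$$\tfrac12\dot V_1=-|y|^2+3\delta\operatorname{Re}(y^2)+\operatorname{Re}\big(c(-1+20i)y^2\big)+3\delta|y|^2\operatorname{Re}c .$$
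The values at $(y,\delta)=(1,1)$ and $(i,-1)$ add up to $4$, a contradiction.

For (6), the scalar $A$ is arbitrary, so $V_1$ is invariant under rotations of $y$. After scaling, $V_1=|y|^2+V_2(q)$. Evaluate $\dot V_1$ at the points of the closed curve
$$y=e^{-20it}-e^{20it},\qquad q=3e^{20it}-\frac3{1-40i}\,e^{-20it}.$$
This curve solves $\dot q=(-1+20i)q+3\bar y$, so the contribution of $V_2$ has mean zero. The mean of $\operatorname{Re}\big(\bar y(-y-q)\big)$ is $-2+3+\frac3{1601}>0$, again a contradiction.

**Larger $m$.** Add real vectors $v_j$ with $\dot v_j=-jCv_j+C\lambda$ for $j=1,2,\dots$, and add $-\sum_jCv_j$ to $\dot\lambda$. Give them weight one in $D$ and in the energy used in Lemma 4.1. The new cross terms cancel, so convergence is preserved. The new diagonal entries are distinct and real, so irreducibility is preserved. Setting $v_j=0$ reproduces the two contradictions above. ∎

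### A.6 Proof of Lemma 4.2

All matrices in this proof are real. Suppose the convex cone $\{\operatorname{He}Z(Y,W):(Y,W)\in\mathcal P\}$ contains no positive definite matrix. Separation then gives a nonzero symmetric $P$ with $\operatorname{tr}(PZ(Y,W))\le0$ on $\mathcal P$. The real version of (8) gives $P\in\mathcal C$, and Lemma 3.1(b) makes the design a backstepping design.

Hence $\operatorname{He}Z(Y,W_0)\succ\sigma W_0$ for some pair $(Y,W_0)\in\mathcal P$ and some $\sigma>0$. By stability, $H-\sigma I=L(0,1)-\sigma I$ is Hurwitz. So the Lyapunov equation
$$\sigma W_1-\operatorname{He}(HW_1)=\operatorname{He}Z(Y,W_0)-\sigma W_0$$
has a solution $W_1\succ0$. With $W=W_0+W_1$, we have $(Y,W)\in\mathcal P$ and $\operatorname{He}Z(Y,W)=\sigma W$.

Apply (9) with $S=W$. This gives $(A,I)\in\mathcal P$ and $w=W^{1/2}$ with $Lw=w(\sigma I+\Omega)$, where $\Omega$ is skew-symmetric. So $\sigma$ is an eigenvalue of $L+I\otimes\Omega$. Perturb $\Omega$ to a skew-symmetric matrix with rational frequencies, keeping an eigenvalue in the open right half-plane. Choose $T>0$ with $e^{T\Omega}=I$.

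Let $h=T/p$. Run the pairs $(e^{-jh\Omega}Ae^{jh\Omega},I)$, for $j=0,\dots,p-1$, for time $h$ each. The transition matrix over one cycle is
$$\big((I\otimes e^{h\Omega})\,e^{hL}\big)^p\ \longrightarrow\ e^{T(L+I\otimes\Omega)}\qquad(p\to\infty),$$
by the Lie product formula. Its spectral radius therefore exceeds one for large $p$. Lemma 2.1 realizes these pairs as required. ∎
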